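# Asynchronous SGD Enforces Exact Genericity by Making a Layer Orthogonal

Claude

*Autonomous unpublished manuscript*

## Abstract

If the layers of a trained generator pass a test of independence of mechanisms, is this a property of the data or of the optimizer? Besserve, Sun, Janzing and Schölkopf showed that SGD drifts away from *generic* factorizations, and observed a different drift when the layers are updated one after the other. We determine where this second drift ends. At a fixed small step size η, the layer updated second converges to η^{-1/2} times an orthogonal matrix. The model thus becomes exactly generic for every group of orthogonal interventions, while its output tracks only the latest sample. For diagonal and convolutional models the result is deterministic, and holds precisely when the data stream has infinite quadratic variation. For dense layers it holds with high probability from almost every initialization, and for nonlinear generators it holds locally. Interpolating between the two update rules reveals a sharp transition halfway.

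## 1 Introduction

An overparameterized generative model can fit its data in many ways, and these differ in how they respond to interventions on a hidden layer. Besserve et al. (2021) proposed to select among them by *genericity*, a group-theoretic measure of independence between layers. They showed that SGD drifts towards balanced, non-generic solutions, and introduced a regularizer to correct this. Their App. B.9 also simulates *asynchronous SGD* (ASGD), in which the gradient for one layer is computed after the other has moved. The simulated path slides along the solution set towards a coordinate axis, and is not analyzed further.

In this paper, **we ask where ASGD ends up, and how generic the resulting model is**. We show that it attains exact genericity without a regularizer, by erasing the spectrum of one layer. This happens even when training starts at the true mechanisms.

**Appendix.** Proofs are in App. A.

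**Related Work.** Genericity (Besserve et al. 2018) generalizes the trace condition (Janzing et al. 2010) and spectral independence (Shajarisales et al. 2015). Gradient flow conserves the imbalance between layers (Du et al. 2018), whereas simultaneous finite steps preserve no such law at equal widths (Yi and You 2026). The resulting drift of SGD has been studied by Blanc et al. (2020), Li et al. (2022) and Ziyin et al. (2024). The limit theorem of Li et al. covers $O(\eta^{-2})$ steps as $\eta\to0$. Our iterates travel a distance of order $\eta^{-1/2}$, and we follow them for all time at fixed $\eta$. Rosca et al. (2021) showed that simultaneous and alternating updates have different discretization drifts in games. Ward and Kolda (2023) analyze noiseless alternating descent with one factor *initialized* at scale $\eta^{-1/2}$. We show that noise produces this scale.

The closest results concern the meta-learning algorithm ANIL, from which the link between an adaptation step and scaled isometries is known. Collins et al. (2022) start at such an isometry and control the deviation from it. Yüksel et al. (2024) prove convergence to one on the task subspace, for a deterministic infinite-task recursion with centered, isotropic tasks. Our recursion is different, and we treat one random target per step with nonzero mean and anisotropic covariance. To our knowledge, the orthogonal limit of ASGD, the monotone quantity of Sec. 3.1 and the threshold of Sec. 3.2 are new.

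## 2 Asynchronous Training of Generative Models

### 2.1 A Scalar Example

Consider the loss $\frac12(c-ab)^2$, with a new target $c$ at each iteration. A gradient step on $a$ multiplies the residual by $1-\eta b^2$. If $\eta b^2=1$, this step fits the target exactly, so a subsequent step on $b$ has zero gradient. Under ASGD, $b$ then stays fixed whatever the data. We will show that this state, although very far from ordinary initializations, attracts them.

### 2.2 Models and Algorithm

**Model 1 (Dense).** Let $X=ABZ$, with $A,B\in\mathbb R^{m\times m}$ and $\mathbb E ZZ^\top=I$. At step $n$ the learner receives a noisy version $C_n$ of the true product $A_\star B_\star$, and uses the loss $\frac12\|C_n-AB\|_F^2$.

This is least squares on a batch with known, whitened latent codes. For a *degree of asynchrony* $\theta\ge0$, consider

$$
\begin{aligned}
A_{n+1}&=A_n+\eta(C_n-A_nB_n)B_n^\top,\\
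\hat A_n&=(1-\theta)A_n+\theta A_{n+1},\\
B_{n+1}&=B_n+\eta\hat A_n^\top(C_n-\hat A_nB_n).
\end{aligned}\tag{1}
$$

The cases $\theta=0$ and $\theta=1$ are the SGD and ASGD of Besserve et al. (2021). We write $\kappa=2\theta-1$. Replacing $(A,B,C)$ by $(\sqrt\eta A,\sqrt\eta B,\eta C)$ makes the step size one, and we call these *normalized units*.

**Model 2 (Diagonal).** Let $A=\mathrm{diag}(a)$ and $B=\mathrm{diag}(b)$ be complex, and let $\mathbb E|Z_k|^2=1$. Each coordinate follows the scalar version of (1), with conjugation in place of transposition.

Model 2 contains the diagonal model of Besserve et al. (2021) and, in the Fourier domain, their two-layer convolutional model.

### 2.3 Genericity

Interventions form a compact group $\mathcal G$. It acts by $B\mapsto gB$ with $g$ orthogonal in Model 1, and by permuting the entries of $b$ in Model 2. In both cases $BB^*$ becomes $gBB^*g^*$. Two pairs are *$\mathcal G$-equivalent* if these interventions produce the same set of output distributions.

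Let $\Gamma(A,B)=ABB^*A^*$. This is the second moment matrix of $X$ in Model 1, and its power spectrum in Model 2. For $AB\neq0$, the *generic ratio* is

$$\rho=\frac{\operatorname{tr}\Gamma(A,B)}{\mathbb E_g\operatorname{tr}\Gamma(A,g\cdot B)},$$

with $g$ Haar distributed, and a pair is generic if $\rho=1$. For a transitive permutation group, such as the stretching group, $\rho$ is the spectral density ratio $\langle|ab|^2\rangle/(\langle|a|^2\rangle\langle|b|^2\rangle)$, where brackets average over coordinates.

## 3 How Asynchrony Affects Genericity

### 3.1 A Monotone Quantity for the Diagonal Model

Take one coordinate of Model 2. For $\theta>1/2$ and small $\eta$, the conserved imbalance of gradient flow is replaced by

$$V=(1-\theta\eta|b|^2)\,e^{\theta\eta|a|^2},$$

which no sample can increase. This yields a result with no probabilistic assumption.

**Proposition 1.** *Let $\theta>1/2$ and $K,\gamma>0$, and let $\eta$ be small enough in terms of $(\theta,K,\gamma)$. Suppose that $|a_0|^2$, $|b_0|^2$ and all $|c_n|$ are at most $K$, and that either*

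*(i) $b_0\ne0$ and $|b_0|\ge|a_0|$, or*

*(ii) $\operatorname{Re}(a_0b_0)\ge\gamma$ and $\operatorname{Re}c_n\ge\gamma$ for all $n$.*

*Then*

$$\theta\eta|b_n|^2\to1\quad\text{if and only if}\quad\sum_n|c_{n+1}-c_n|^2=\infty .$$

The sum diverges almost surely for non-constant i.i.d. targets. It also diverges for repeated passes, in any order, through a finite dataset with two distinct targets. When the proposition applies at every frequency, the convolution kernel updated second becomes a scaled all-pass filter.

### 3.2 A Sharp Threshold

**Proposition 2.** *Let $0\le\theta<1/2$. Assume the bounds and condition (ii) of Prop. 1, with $c_n$ i.i.d. of mean $\bar c$ and positive variance. For small $\eta$, the moduli $|a_n|$ and $|b_n|$ stay between positive constants independent of $\eta$, and*

$$\limsup_{n\to\infty}\mathbb E\left[\Big(|a_n|^2-\sqrt{1-2\theta}\,|\bar c|\Big)^2+\Big(|b_n|^2-\frac{|\bar c|}{\sqrt{1-2\theta}}\Big)^2+|a_nb_n-\bar c|^2\right]=O(\eta).$$

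The factors $\sqrt{1-2\theta}$ cancel in the spectral density ratio. For every $\theta<1/2$, this ratio therefore settles at $\langle|\bar c|^2\rangle/\langle|\bar c|\rangle^2$, up to a mean square error $O(\eta)$. This is the value that Besserve et al. (2021, Prop. 6) associate with SGD, and it exceeds one unless $|\bar c|$ is constant across coordinates. For every $\theta>1/2$, the ratio converges to exactly one.

### 3.3 Extension to Dense Layers

Dense factors do not commute, and the singular values of $B_n$ can grow at different exponential rates. Our main result is that the limit is nevertheless the same.

Call $(A_0,B_0)$ *admissible* if the gradient flow of $\frac12\|\bar C-AB\|_F^2$ started there converges to a pair with $AB=\bar C$, where $\bar C=\mathbb EC_n$. Every exact solution is admissible. So is Lebesgue-almost every pair, since two-layer linear gradient flow converges to a global minimizer from almost every initial condition (Bah et al. 2022, Theorem 39 of the arXiv version).

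**Proposition 3.** *Let the $C_n$ be i.i.d. and bounded, with invertible mean $\bar C$ and*

$$\Sigma=\mathbb E(C_n-\bar C)^\top(C_n-\bar C)\succeq\sigma^2I,\qquad\sigma>0.$$

*Fix $\theta>1/2$, an admissible initialization and $\delta>0$. There are $\eta_0,K_\delta>0$ such that, for each fixed $\eta<\eta_0$, the following hold with probability at least $1-\delta$.*

*(a) $\sqrt{\theta\eta}\,B_n$ converges to an orthogonal matrix, and for all $n$,*

$$\|I-\theta\eta B_nB_n^\top\|\le K_\delta\,\eta^{-1/2}e^{-\kappa\sigma^2\eta^2n/8}.$$

*(b) $A_nB_n-\sum_{j<n}\theta^{-1}(1-\theta^{-1})^jC_{n-1-j}\to0$. For ASGD, this says that $A_nB_n-C_{n-1}\to0$.*

*(c) $\frac1n\sum_{j<n}\|A_jB_j-\bar C\|_F^2\to\operatorname{tr}\Sigma/(2\theta-1)$.*

The error in (c) does not depend on $\eta$. Below the threshold, a smaller step size averages out more noise (Prop. 2). Above it, a smaller step size only postpones the loss of averaging.

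### 3.4 Consequences for Extrapolation

**Corollary 1.** *Whenever $\theta\eta B_nB_n^*\to I$, we have $\rho\to1$ along the steps with $A_n\neq0$, uniformly over all groups $\mathcal G$. If $A_\star$ is invertible and $B_\star B_\star^*$ is not $\mathcal G$-invariant, then no limit point of $(A_n,B_n)$ is $\mathcal G$-equivalent to the true model.*

In the eye generator of Besserve et al. (2021), stretching the true inner kernel changes the distance between the eyes, and with it the output spectrum. Stretching an all-pass kernel leaves the output spectrum unchanged. A ratio of exactly one can therefore be an artifact of the update order.

## 4 Nonlinear Generators

Let $X=Af_w(Z)$, with $Z$ uniform on $q$ latent codes, and let $F(w)\in\mathbb R^{m\times q}$ collect the corresponding hidden features. ASGD takes a step on $A$ and then a step on $w$, both for the loss $\frac12\|C_n-AF(w)\|_F^2$. Put $M(w)=I-\eta F(w)^\top F(w)$.

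**Proposition 4.** *Fix $\eta>0$. Suppose that $F$ is $C^2$ near $w_*$, that $M(w_*)=0$, and that $DM(w_*)$ maps onto the symmetric matrices. Let $C_n=\varepsilon C_n^\circ$, where the $C_n^\circ$ are bounded and i.i.d. with $\Sigma=\sigma^2I$, $\sigma>0$.*

*For every $\delta>0$ there are $\varepsilon_0>0$ and a neighborhood of $w_*$ with the following property. If $0<\varepsilon<\varepsilon_0$, $\|A_0\|\le\varepsilon$ and $w_0$ lies in this neighborhood, then with probability at least $1-\delta$, $w_n$ converges to a point with $\eta F^\top F=I$, and $A_nF(w_n)-C_{n-1}\to0$.*

The rank condition holds whenever $DF(w_*)$ is onto, at any depth. The proof shows that ASGD locally decreases the orthogonality penalty $\|M\|_F^2$, although the loss contains no such term. For homogeneous networks, rescaling the weights trades small targets for a small step size.

**Conclusion.** Above a sharp degree of asynchrony, training enforces genericity by flattening the spectrum of one mechanism. Our analysis requires bounded targets, whereas Besserve et al. (2021) use Gaussian ones. It also requires a fixed latent Gram matrix and the same sample in both half-steps. We leave open the case $\theta=1/2$, dense layers below the threshold, and global convergence for nonlinear generators.

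# Technical Appendix

## A Proofs of Main Text Propositions

A prime denotes the next iterate, $\Delta$ an increment, and $\mathbb E_n$ the expectation given the targets before step $n$. The norm $\|\cdot\|$ is the operator norm. For $\theta>1/2$, fix $\bar s\in(\max(1,1/\theta),2)$ and put $\nu=1-\bar s/2$, so that

$$|1-\lambda|\le1-\nu\lambda\qquad(0\le\lambda\le\bar s).\tag{2}$$

### A.1 Proof of Proposition 1

**Two identities.** Work in normalized units, and set

$$y=ab,\quad r=c-y,\quad N=1-\theta|b|^2,\quad h=|b|^2+N|\hat a|^2 .$$

Then $a'=a+rb^*$, $\hat a=a+\theta rb^*$ and $b'=b+\hat a^*rN$. Expanding the squares gives

$$\Delta|a|^2=2\operatorname{Re}(\hat a^*rb^*)-\kappa|rb|^2,\qquad N'=N(1-x),$$

where $x=2\theta\operatorname{Re}(\hat a^*rb^*)+\theta N|\hat ar|^2$. Hence $V=Ne^{\theta|a|^2}$ satisfies

$$V'=V\,(1-x)e^x\,\exp\!\big(-\theta|r|^2(\kappa|b|^2+N|\hat a|^2)\big).\tag{3}$$

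Also $y'=y+r(|b|^2+Na'\hat a^*)$ and $a'=\hat a+(1-\theta)rb^*$. When $0<N\le1$ we have $N|\hat ab|\le h/2$, so

$$y'=(1-h)y+h\big(c+O(|r|^2)\big).\tag{4}$$

Both formulas hold for every $\theta\ge0$.

**Confinement.** Let $L=(K+1)/\nu$. We show by induction that

$$N>0,\qquad|y|\le L\eta,\qquad V\le e^{\theta K\eta}.$$

These bounds hold initially. They imply $|a|^2=O(\eta)$: if $|a|^2\ge\eta$, then $|b|^2\le L^2\eta$, and so $\theta|a|^2=\log V-\log N=O(\eta)$. It follows that $r=O(\eta)$, $x=O(\sqrt\eta|r|)$ and $h\le1/\theta+O(\eta)\le\bar s$. Thus $N'>0$, and (3) gives $V'\le V$ because $(1-x)e^x\le1$. Finally, (2) and (4) give

$$|y'|\le(1-\nu h)L\eta+h(K+1)\eta=L\eta.$$

**Lower bound on $h$.** We claim that $\liminf h_n>0$. If some $V_n<1$, then $\theta|b_j|^2\ge1-V_j\ge1-V_n>0$ for all $j\ge n$. In case (i), this occurs at $n=0$.

Otherwise we are in case (ii), with $V_n\ge1$ for all $n$. Then $N\ge e^{-\theta|a|^2}$, so $|b|^2$ and $h$ are $O(\eta)$. By (4) and induction, $\operatorname{Re}y\ge\gamma\eta/2$. Therefore $h\ge2\sqrt N|\hat ab|\ge\gamma\eta/2$.

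**The equivalence.** By (3) and the claim, $\log(V_n/V_{n+1})$ eventually lies between two fixed positive multiples of $|r_n|^2$. Since $N\le V\le2N$, we have $N_n\to0$ exactly when $\sum|r_n|^2=\infty$. Moreover, (4) gives

$$r_{n+1}=(c_{n+1}-c_n)+\big(1-h_n+O(\eta h_n)\big)r_n .$$

The multiplier has modulus at most $1-\nu h_n/2$, which is eventually bounded away from one. Hence $(r_n)$ is square summable if and only if $(c_{n+1}-c_n)$ is. ∎

### A.2 Proof of Proposition 2

Work in the original units. Let $H=(\theta\eta)^{-1}\log V$, or $H=|a|^2-|b|^2$ if $\theta=0$. Put $H_1=(K+2)/|\kappa|$ and $\Lambda=H_1+2K+4$. We show that the region

$$|H|\le H_1+1,\quad s:=|a|^2+|b|^2\le\Lambda,\quad|y|\le K+1,\quad\operatorname{Re}y\ge\gamma/2,$$

which contains the initial point, is invariant.

In this region $H=|a|^2-|b|^2+O(\eta)$. By (3), or by direct expansion if $\theta=0$,

$$\Delta H=\eta^2|r|^2\big(g(H,|y|)+O(\eta)\big),\qquad g(H,u)=-(1-\theta)H-\theta\sqrt{H^2+4u^2}.\tag{5}$$

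Here we used $x=O(\eta^2|r|)$ and $(1-2\theta)|b|^2-|a|^2=g(|a|^2-|b|^2,|y|)$.

We have $\partial_Hg\le-|\kappa|$ and $|g(0,|y|)|\le K+1$. Thus $H$ moves in steps of size $O(\eta^2)$, and $|H|$ cannot increase when $|H|\ge H_1$. By (4), $y'$ is a convex combination of $y$ and $c+O(\eta)$, so the constraints on $y$ persist. Finally, $s'\le|H'|+2|y'|+O(\eta)\le\Lambda$. This proves invariance, and hence the bounds on $|a|$ and $|b|$.

Next, $y'=y+\eta sr+O(\eta^2)$ with $s\ge2|y|\ge\gamma$, so

$$\mathbb E_n|y'-\bar c|^2\le(1-\gamma\eta)|y-\bar c|^2+O(\eta^2).$$

Thus $\limsup\mathbb E|y_n-\bar c|^2=O(\eta)$.

Let $H_*$ be the zero of $g(\cdot,|\bar c|)$. Since $g$ is 1-Lipschitz in $u$ and $\mathbb E_n|r|^2\ge\operatorname{Var}c$, equation (5) and Young's inequality give

$$\mathbb E_n(H'-H_*)^2\le(1-|\kappa|\eta^2\operatorname{Var}c)(H-H_*)^2+O(\eta^2|y-\bar c|^2+\eta^4).$$

Hence $\limsup\mathbb E(H_n-H_*)^2=O(\eta)$. Both $|a|^2$ and $|b|^2$ are Lipschitz functions of $(|a|^2-|b|^2,|y|)$, and at $(H_*,|\bar c|)$ they take the stated values. ∎

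### A.3 Proof of Proposition 3

We first show that all singular values of $B$ exceed any prescribed constant after $O(\eta^{-2})$ steps. From then on, a matrix analogue of $V$ controls the whole trajectory.

Let $\|C_n\|\le K$ in the original units, and write

$$Y=AB,\quad R=C-Y,\quad S=BB^\top,\quad P=B^\top B,\quad G=A^\top A.$$

In normalized units, also write

$$N=I-\theta S,\quad M=I-\theta P,\quad D=\Delta A=RB^\top,\quad E=\Delta B=\hat A^\top RM,\quad J=\hat A^\top D.$$

We have $BM=NB$ and $\|M\|=\|N\|$, and direct expansion gives

$$\Delta S=JN+NJ^\top+EE^\top,\qquad\Delta G=J+J^\top-\kappa D^\top D,\tag{6}$$

$$\Delta Y=RP+A'\hat A^\top RM.\tag{7}$$

**Lemma 1 (Initial growth).** *In the original units, for every $\Lambda_1,\delta>0$ there is a constant $\Theta$ such that, for small $\eta$ and a deterministic $n_1=O(\eta^{-2})$, with probability at least $1-\delta/2$,*

$$S_{n_1}\succeq\Lambda_1I,\qquad\|Y_{n_1}\|\le K+1,\qquad\max_{n\le n_1}\|S_n\|\le\Theta.$$

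*Proof.* On bounded sets, an update is $\eta$ times the negative gradient of the mean loss, plus a martingale difference of size $O(\eta)$, plus $O(\eta^2)$. By Doob's and Gronwall's inequalities, the iterates converge in probability to the gradient flow, uniformly over $O(1/\eta)$ steps. So for any $\zeta_0>0$, with probability tending to one, they stay in a bounded set independent of $\zeta_0$ and are within $\zeta_0$ of the limit of the flow at a time $n_0=O(1/\eta)$. We condition on this event.

Let $H=S-G$ and $W=Y-\bar C$. Let $h$ be two plus the norm of $H$ at the limit of the flow. Stop the process when it leaves

$$H\succeq-hI,\qquad\|S\|\le\Theta,\qquad\|W\|_F\le\zeta,$$

where $\zeta\le\min(1,\sigma_{\min}(\bar C)/2)$. In this region, $(AA^\top)^2=YY^\top-AHA^\top$ implies $\|A\|^2\le\alpha:=K+1+h$. Consequently $S\succeq sI$, with $s=\sigma_{\min}(\bar C)^2/(4\alpha)$. Neither $\alpha$ nor $s$ depends on $\Theta$.

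Set $T=(\Lambda_1+h)/(\kappa\sigma^2s)$ and $n_1=n_0+\lceil T\eta^{-2}\rceil$. We will choose $\Theta,\zeta,\zeta_0,\eta$ in this order. Implied constants may depend on $\Theta$.

By (7), $W'=W+\eta\mathcal L(C-\bar C-W)+O(\eta^2)$, where $\mathcal L(X)=XP+AA^\top X$ is self-adjoint with spectrum in $[s,\Theta+\alpha]$. Therefore

$$\mathbb E_n\Delta\|W\|_F^4\le-4s\eta\|W\|_F^4+O(\eta^2\|W\|_F^2+\eta^4)\le O(\eta^3).$$

The probability of stopping by time $n_1$ with $\|W\|_F>\zeta$ is thus $O((\zeta_0^4+T\eta)/\zeta^4)$.

By (6),

$$\Delta H=\eta^2\big[\kappa BR^\top RB^\top+A^\top RR^\top A-\theta(A^\top RB^\top S+SBR^\top A)\big]+O(\eta^3).$$

Here $\mathbb E_nR=-W$, and the martingale part of the sum is $O(\eta)$ in $L^2$. Put $\tilde\Sigma=\mathbb E(C-\bar C)(C-\bar C)^\top$. For small $\zeta$, with probability tending to one,

$$\Big\|H_n-H_{n_0}-\eta^2\sum_{j=n_0}^{n-1}\big(\kappa B_j\Sigma B_j^\top+A_j^\top\tilde\Sigma A_j\big)\Big\|\le\tfrac12$$

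for all $n\le n_1$, up to and including the stopping time.

For small $\zeta_0$ we have $\|H_{n_0}\|\le h-1$, and hence

$$H_n\succeq\big(-h+\tfrac12+\kappa\sigma^2s\eta^2(n-n_0)\big)I .$$

Since $\|S_n\|\le\|H_n\|+\alpha+1$, Gronwall's inequality also bounds $\|S_n\|$ by a constant independent of $\Theta$. Choose $\Theta$ above this constant and above the bound before $n_0$. Then only the constraint on $W$ can stop the process, and its probability is as small as we wish. If the process is not stopped, $S_{n_1}\succeq H_{n_1}\succeq\Lambda_1I$. ∎

From now on we use normalized units. Put $L=K+2+\sqrt mK/\nu$ and

$$\mathcal R=\{\Lambda\eta I\preceq S\preceq\bar sI,\ \ \|Y\|\le L\eta\}.$$

Implied constants depend only on $m,\theta,K,\sigma$. We choose $\Lambda\ge1$ large, and then $\eta$ small. With $\{\cdot,\cdot\}$ the anticommutator and $[\cdot,\cdot]$ the commutator, define

$$U=N+\tfrac\theta2\{G,N\},\qquad Q=I-U,\qquad\Phi=\operatorname{tr}(Q+Q^{-1}-2I)=\operatorname{tr}(U^2Q^{-1}).$$

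The matrix $U$ is the symmetrized first-order expansion of $V$.

**Lemma 2 (One step).** *At every state in $\mathcal R$, both $Q$ and $Q'$ are positive definite, and:*

1. *$Q\succeq\theta S/2$ and $Q'\preceq8\theta S'$. Also $\|U-N\|=O(\eta\|N\|)$, before and after the step.*
2. *$\mathbb E_n\Phi'\le(1-\mu)\Phi$, where $\mu=\kappa\sigma^2\eta^2/4$.*
3. *$\lambda_{\min}(U')\ge\min(\lambda_{\min}(U),0)-O(\eta^{5/2})$.*

*Proof.* Let $\Omega=(J-J^\top)/2$. From (6) and $\Delta N=-\theta\Delta S$,

$$\Delta Q=\theta[\Omega,N]+\tfrac{\theta\kappa}2\{D^\top D,N\}+\theta EE^\top+\tfrac{\theta^2}2\{G',\Delta S\}.\tag{8}$$

Substituting $N=U-\frac\theta2\{G,N\}$ yields

$$\Delta Q=\theta[\Omega,U]+\tfrac{\theta\kappa}2\{D^\top D,U\}+\mathcal E,\tag{9}$$

$$\mathcal E=-\tfrac{\theta^2}2[\Omega,\{G,N\}]-\tfrac{\theta^2\kappa}4\{D^\top D,\{G,N\}\}+\theta EE^\top+\tfrac{\theta^2}2\{G',\Delta S\}.$$

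Let $p=\lambda_{\min}(S)$ and $t=\eta/p$, so that $\eta/2\le t\le1/\Lambda$. Because $B$ may be ill-conditioned, we use the weighted norm $\|X\|_B=\|B^{-1}XB^{-\top}\|$. Every $X\in\mathcal X=\{A,\hat A,A',D\}$ satisfies $\|XB\|=O(\eta)$, and hence

$$\|X\|^2=O(\eta t),\qquad\|XB^{-\top}\|=O(t).$$

The factor $D=RB^\top$ satisfies the better bounds

$$\|DB^{-\top}\|=O(\eta),\qquad\|DX^\top\|=O(\eta^2),\qquad\|DNX^\top\|=\|RM(XB)^\top\|=O(\eta^2\|N\|).$$

Expand $\mathcal E$ using (6). Each term that does not contain $EE^\top$ is a product $X_1^\top X_2X_3^\top X_4$ of members of $\mathcal X$, at least one of which is $D$, with one factor $N$ at the left, middle or right. An outer $N$ passes through the weight, because $B^{-1}N=MB^{-1}$. There are two cases.

- If $D$ is $X_1$ or $X_4$, the weighted outer factors contribute $O(\eta t)$, and so does the inner pair.
- If $D$ is $X_2$ or $X_3$, the weighted outer factors contribute $O(t^2)$, and the inner pair $O(\eta^2)$.

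Both cases give $O(\eta^2t^2\|N\|)$. The terms containing $EE^\top=\hat A^\top RM^2R^\top\hat A$ obey the same bound. Together with (6) and (8), this shows that

$$\|\mathcal E\|_B=O(\eta^2t^2\|N\|),\qquad\|\Delta Q\|_B+\|\Delta S\|_B=O(\eta t\|N\|).\tag{10}$$

*Claim 1.* We have $\|Q-\theta S\|_B=O(t^2)$, so $\theta S/2\preceq Q\preceq2\theta S$ for large $\Lambda$. By (10), $Q/2\preceq Q'\preceq2Q$ and $S\preceq2S'$. The estimates on $U-N$ follow from $\|G\|+\|G'\|=O(\eta)$.

*Claim 2.* The comparison of $Q$ with $S$ gives $\|Q^{-1/2}XQ^{-1/2}\|=O(\|X\|_B)$. By the resolvent identity,

$$\Delta\Phi=\operatorname{tr}\big((I-Q^{-2})\Delta Q\big)+\operatorname{tr}\big(Q^{-1}\Delta Q\,Q'^{-1}\Delta Q\,Q^{-1}\big).$$

Insert (9) in the first trace, and use $I-Q^{-2}=-U(I+Q)Q^{-2}$. The commutator contributes zero, since $U$ commutes with $Q$. By (10), the contribution of $\mathcal E$ and the second trace are both $O(\eta^2t^2\|U\|^2\|Q^{-1}\|)$.

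Now $\|U\|^2\|Q^{-1}\|=O(\Phi)$. If $Q\succeq I/2$, this follows from $\Phi\ge\|U\|^2/\|Q\|$, and otherwise from $\Phi\ge\|Q^{-1}\|/4$. Thus

$$\Delta\Phi=-\theta\kappa\operatorname{tr}\big(U^2(I+Q)Q^{-2}D^\top D\big)+O(\eta^2\Lambda^{-2}\Phi).$$

Since $\mathbb E_nD^\top D\succeq\sigma^2\eta^2S\succeq\sigma^2\eta^2Q/(2\theta)$, the first term has conditional mean at most $-\kappa\sigma^2\eta^2\Phi/2$. Taking $\Lambda$ large proves the claim.

*Claim 3.* Without weights, $\|D\|=O(\eta)$ and all members of $\mathcal X$ are $O(\sqrt\eta)$. So $\|\Omega\|=O(\eta^{3/2})$ and $\|\mathcal E\|=O(\eta^{5/2})$. By (9),

$$U'=TUT^\top+O(\eta^{5/2}),\qquad T=e^{-\theta\Omega}\big(I-\tfrac{\theta\kappa}2D^\top D\big).$$

As $\Omega$ is skew-symmetric and $\kappa>0$, we have $\|T\|\le1$, which proves the claim. ∎

**The trajectory stays in $\mathcal R$.** Apply Lemma 1 with $\Lambda_1=64m\Lambda/\delta$, assuming $\delta<1$. On its event, the state at $n_1$ lies in $\mathcal R$, $U_{n_1}\succ0$, and $\Phi_{n_1}\le2m/(\theta\Lambda_1\eta)$.

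Let $\tau$ be the first exit time from $\mathcal R$ after $n_1$. By Lemma 2, $(1-\mu)^{-(n-n_1)}\Phi_n$ stopped at $\tau$ is a nonnegative supermartingale. By the maximal inequality, except with probability $32m\Lambda/\Lambda_1=\delta/2$,

$$\Phi_n<\frac{(1-\mu)^{n-n_1}}{16\theta\Lambda\eta}\qquad(n_1\le n\le\tau).\tag{11}$$

Assume (11) and $\tau<\infty$. We exclude the three possible exits.

*Exit with $\lambda_{\min}(S_\tau)<\Lambda\eta$.* Claim 1 gives $\Phi_\tau\ge(8\theta\Lambda\eta)^{-1}-2$, which contradicts (11).

*Exit with $\|S_\tau\|>\bar s$.* Then $\lambda_{\min}(U_\tau)\le-(\theta\bar s-1)/2$, so $\Phi_\tau$ is bounded below by a positive constant. Hence (11) forces $\tau-n_1=O(\eta^{-2}\log(1/\eta))$. But Claim 3 then gives $\lambda_{\min}(U_\tau)\ge-O(\eta^{1/2}\log(1/\eta))$, a contradiction.

*Exit with $\|Y_\tau\|>L\eta$.* In $\mathcal R$, we have $\Delta P=B^\top E+E^\top B+E^\top E=O(\eta^2)$. Freeze $P=P_{\tau-1}$ and $p=p_{\tau-1}$. For $n_1\le j<\tau$, we get $\|P_j-P\|=O(\eta^2(\tau-j))$. Since $p,p_j\ge\eta$, also $|p_j^{-1}-p^{-1}|=O(\tau-j)$. So (7) becomes

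$$Y_{j+1}=Y_j(I-P)+C_jP+e_j,\qquad\|e_j\|=O\big(\eta^3(\tau-j+1/p)\big).$$

Therefore

$$Y_\tau=Y_{n_1}(I-P)^{\tau-n_1}+\sum_{j=n_1}^{\tau-1}(C_jP+e_j)(I-P)^{\tau-1-j}.$$

The first term has norm at most $(K+1)\eta$. By (2), the sum of the $C_j$ terms maps each unit eigenvector of $P$ to a vector of length at most $K\eta/\nu$, so its norm is at most $\sqrt mK\eta/\nu$. Since $\|I-P\|\le1-\nu p$, the $e_j$ terms total $O(\eta^3/p^2)=O(\eta/\Lambda^2)$, which is at most $\eta$ for large $\Lambda$. Thus $\|Y_\tau\|\le L\eta$, a contradiction.

**End of the proof.** With probability at least $1-\delta$, we have $\tau=\infty$ and (11) holds for all $n\ge n_1$. Since $\|N\|^2=O(\Phi)$ and $n_1\eta^2$ is bounded, the estimate in (a) follows. For $n\le n_1$ it holds after increasing $K_\delta$, because $\|N_n\|\le1$. The increments $\|E_n\|=O(\|N_n\|)$ are summable, so $B_n$ converges.

By (7), $Y_{n+1}=(1-\theta^{-1})Y_n+\theta^{-1}C_n+O(\eta\|N_n\|)$. As $|1-\theta^{-1}|<1$, this proves (b). Part (c) follows from the ergodic theorem for the moving average in (b), together with $\sum_{j\ge0}\theta^{-2}(1-\theta^{-1})^{2j}=1/(2\theta-1)$. ∎

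### A.4 Proof of Corollary 1

Let $e=\|\theta\eta BB^*-I\|<1$. For every $g$,

$$(1-e)AA^*\preceq\theta\eta\,\Gamma(A,g\cdot B)\preceq(1+e)AA^*.$$

Hence $|\rho-1|\le2e/(1-e)$. At a limit point $e=0$, so all interventions give the same $\Gamma$. Under the stated assumptions, the interventions on the true model give at least two values of $\Gamma$. Since $\Gamma$ is determined by the output distribution, the two sets of distributions differ. ∎

### A.5 Proof of Proposition 4

Multiplying $A$, $w$ and $F$ by $\sqrt\eta$, and $C$ by $\eta$, reduces the problem to $\eta=1$. With $R=C-AF$, the updates are

$$A'=A(I-FF^\top)+CF^\top,\qquad w'=w+DF(w)^*[A'^\top RM].$$

Let $\psi=\|M\|_F^2/4$, so that $\nabla\psi=\frac12DM^*[M]=-DF^*[FM]$. On a fixed ball around $w_*$, the rank condition gives $\|\nabla\psi\|\ge c\|M\|_F$ for some $c>0$. On this ball, the orthogonal projector $\Pi(w)$ onto $\ker F^\top$ is Lipschitz, and $I-FF^\top=\Pi+O(\|M\|)$.

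Let $\|C_n\|\le K\varepsilon$. Let $\tau$ be the first time that $\|w-w_*\|>\varrho$ or $\|A\|>(K+3)\varepsilon$, for a small radius $\varrho$ chosen below.

**Contraction over blocks.** Consider $k$ steps starting at $n<\tau$, and evaluate $F,M,\Pi$ at $w_n$. For small $\varepsilon$, throughout the block $\|A\|=O_k(\varepsilon)$ and $\|w-w_n\|=O_k(\varepsilon^2\|M\|)$. Since $F^\top\Pi=0$, for $1\le j<k$ we obtain

$$A_{n+j+1}=A_n\Pi+C_{n+j}F^\top+O_k(\varepsilon\|M\|),\qquad R_{n+j}=C_{n+j}-C_{n+j-1}+O_k(\varepsilon\|M\|).$$

By independence, $\mathbb E_n[A_{n+j+1}^\top R_{n+j}]=\varepsilon^2\sigma^2F+O_k(\varepsilon^2\|M\|)$. The step $j=0$ moves $w$ by $O(\varepsilon^2\|M\|)$, with a constant independent of $k$. Taylor's formula therefore gives

$$\mathbb E_n\psi(w_{n+k})-\psi(w_n)\le\varepsilon^2\|M\|_F^2\Big(-(k-1)\sigma^2c^2+O(1)+O_k(\|M\|+\varepsilon^2)\Big).$$

Choose $k$ large, and then $\varrho$ and $\varepsilon_0$ small. The right side is then at most $-\varepsilon^2\psi(w_n)$, and so

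$$\mathbb E\big[\psi(w_{ik})\mathbf 1_{ik<\tau}\big]\le(1-\varepsilon^2)^i\psi(w_0).\tag{12}$$

**Confinement.** By (12), the path length $\ell=\sum_{n<\tau}\|w_{n+1}-w_n\|$ satisfies

$$\mathbb E\ell\le O(\varepsilon^2)\sum_i(1-\varepsilon^2)^{i/2}\sqrt{\psi(w_0)}=O(\|M(w_0)\|),$$

uniformly in $\varepsilon$. By taking $w_0$ close to $w_*$, we can make $\ell$ smaller than any prescribed constant with probability at least $1-\delta$. On this event, $w$ does not leave the ball of radius $\varrho$.

Moreover, $A_{n+1}\Pi_n=A_n\Pi_n$, so $\|A_n\Pi_n\|\le\varepsilon+O(\varepsilon\ell)\le2\varepsilon$ for $n<\tau$. Consequently

$$\|A_{n+1}\|\le(2+K+O(\varrho))\varepsilon\le(K+3)\varepsilon .$$

Hence $\tau=\infty$. The path has finite length, so $w_n$ converges, and (12) shows that $M$ vanishes at the limit almost surely. Finally, $C_n-A_{n+1}F(w_n)=R_nM(w_n)\to0$ and $F(w_{n+1})-F(w_n)\to0$. ∎
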